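# Policy Orchestration with Estimated Advantages: Sharp Noise- and Gap-Adaptive Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

An orchestrator learns, state by state, which of $K$ expert policies to follow, using estimates of their advantages. For effective horizon $H$ and estimation bias $\epsilon$, Mignacco, Jonckheere and Stoltz (2025) bound its average suboptimality after $T$ updates by $H\epsilon+O(H^2\sqrt{\ln K/T})$. We show that their polynomial-potential strategy, unchanged and under the same assumption, achieves $O(H\epsilon+H\sigma\sqrt{\ln K/T}+H^3\ln K/T)$, where $\sigma\le H$ is the unknown standard deviation of the estimates. If the best expert has a gap $\Delta\ge 8H\epsilon$ along optimal trajectories, the bias floor disappears and the total regret is $O((H^2\sigma^2/\Delta+H^3)\ln K)$. Both bounds hold in expectation and with high probability, and neither depends on the number of states. Lower bounds show that the bias term, the noise term, the gap term and the threshold $\Delta\asymp H\epsilon$ are optimal up to universal constants. Under a fourth-moment condition, tuned exponential weights replace the additive term by an exponentially small one once $T\ge H^2\ln K$.

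## 1. Introduction

In matching and queueing systems, several interpretable heuristics are often available, each suited to part of the state space. Policy orchestration combines them through learned, state-dependent weights. The advantages that drive this learning must be estimated, so it matters how their accuracy affects the resulting policy.

Even-Dar et al. (2009) reduced policy optimization to one prediction problem per state. Jonckheere et al. (2025) extended this reduction to general strategies fed with advantage functions, and Mignacco et al. (2025) allowed biased estimates. Their statistical term is $H^2\sqrt{\ln K/T}$ however accurate the estimates are. With exact advantages, exponential weights converge at rate $1/T$ (Agarwal et al., 2021), and Mignacco et al. point out the difficulty of extending this rate to estimated values. The closest intermediate result we know is due to Lan (2023). It requires a tuned step size, and its noise term is $H^{3/2}\sigma\sqrt{\ln K/T}$.

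### Contributions

**Adaptive guarantees without tuning.** For the polynomial potential, we prove:

- A bound in expectation that adapts simultaneously to the bias, the variance and the local gaps (Theorem 1).
- Its high-probability counterpart (Theorem 2), with a guarantee for the final policy (Corollary 1).
- A regret bound of $\sqrt e\,H^2$ for exact advantages (Proposition 1).

**Optimal rates.** Theorem 3 removes a factor $\sqrt H$ from Lan's noise term for exponential weights, under a fourth-moment condition. Theorem 4 gives lower bounds for every learner that works from advantage estimates.

**Organization of the paper.** Section 2 fixes the setting. Section 3 states the results and compares them with earlier work, and Section 4 lists open questions. The proofs are in Appendices A–C.

## 2. Expert orchestration: setting and objectives

Consider a finite Markov decision process (MDP) with state space $\mathcal S$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We are given $K\ge2$ stationary expert policies. Following expert $k$ for one step from $s$ yields mean reward $r(s,k)$ and transition law $P(\cdot|s,k)$, so the experts are the actions of a lifted MDP.

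Weights $q(\cdot|s)$ on $[K]$ define a policy with reward vector $r_q$, transition matrix $P_q$, values $V_q,Q_q$ and advantages $A_q(s,k)=Q_q(s,k)-V_q(s)$. Let $V^\star,Q^\star$ be the values of the best mixture. Fix an optimal deterministic selector $k^\star:\mathcal S\to[K]$, with transition matrix $P^\star$. The gaps are
$$\Delta(s,k)=V^\star(s)-Q^\star(s,k),\qquad \Delta(s)=\min_{k\ne k^\star(s)}\Delta(s,k).$$
For an initial state $s_0$, define
$$\nu(s)=(1-\gamma')\sum_{j\ge0}(\gamma')^j(P^\star)^j(s_0,s),\qquad \gamma'=\frac{2\gamma}{1+\gamma}.$$
This is the visitation distribution of $k^\star$ over roughly twice the horizon. Let $\Delta_{\min}=\min\{\Delta(s):\nu(s)>0\}$.

> **Protocol.** At round $t\ge1$, the learner chooses $\mathcal F_{t-1}$-measurable weights $q_t$. It then receives an $\mathcal F_t$-measurable estimate $\widetilde A_t$ of $A_t:=A_{q_t}$.
>
> **Objective.** With $D_t=V^\star-V_{q_t}\ge0$, minimize $\mathrm{Reg}_T(s_0)=\sum_{t=1}^TD_t(s_0)$.

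We write $\mathbb E_{t-1}=\mathbb E[\,\cdot\,|\mathcal F_{t-1}]$ and split the estimation error into bias and noise:
$$\beta_t=\mathbb E_{t-1}\widetilde A_t-A_t,\qquad \xi_t=\widetilde A_t-\mathbb E_{t-1}\widetilde A_t.$$

## 3. Strategies and Convergence Rates

### 3.1 The Polynomial Potential with Estimated Values

Let $R_t=\sum_{h\le t}\widetilde A_h$, with $R_0=0$. The polynomial potential (Cesa-Bianchi and Lugosi, 2003) uses
$$q_{t+1}(k|s)=\frac{R_t(s,k)_+^p}{\sum_jR_t(s,j)_+^p},\qquad p=2\ln K,\tag{1}$$
with uniform weights when the denominator vanishes. We keep the assumption of Mignacco et al. (2025).

**Assumption 1.** Almost surely, for all $t,s,k$,
$$|\widetilde A_t(s,k)|\le H,\qquad \sum_jq_t(j|s)\widetilde A_t(s,j)=0,\qquad |\beta_t(s,k)|\le\epsilon.$$

Let $\sigma$ be any constant such that $\mathbb E_{t-1}\xi_t(s,k)^2\le\sigma^2$ for all $t,s,k$. This is no restriction, since $\sigma=H$ always qualifies. The errors may be arbitrarily correlated across states and experts.

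Call $\mathcal G\subseteq\mathcal S$ *separated* if $\Delta(s)>0$ and $\Delta(s)\ge8H\epsilon$ for all $s\in\mathcal G$. The empty set is always separated. Define
$$\Psi_T(\mathcal G,L)=\nu(\mathcal S\setminus\mathcal G)\Big(3H\epsilon T+16H\sigma\sqrt{LT}\Big)+520\,LH^2\Big(H+2\sigma^2\sum_{s\in\mathcal G}\frac{\nu(s)}{\Delta(s)}\Big).$$

**Theorem 1 (Adaptive control in expectation).** Under Assumption 1, the weights (1) satisfy, for all $s_0$, all $T\ge1$ and all separated $\mathcal G$,
$$\mathbb E\,\mathrm{Reg}_T(s_0)\le\Psi_T(\mathcal G,p).$$

The proof is in Appendix A. Taking $\mathcal G=\emptyset$ gives
$$V^\star(s_0)-\frac1T\sum_{t=1}^T\mathbb E V_{q_t}(s_0)\le3H\epsilon+16H\sigma\sqrt{\frac pT}+\frac{520\,pH^3}{T}.\tag{2}$$
The bound of Mignacco et al. is below the trivial value $H$ only if $T\ge H^2\ln K$. In that range, (2) recovers it up to a constant when $\sigma=H$. Its statistical part is of smaller order when $\sigma\ll H$ and $T\gg H^2\ln K$.

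If $\Delta_{\min}>0$ and $\epsilon\le\Delta_{\min}/(8H)$, we may take for $\mathcal G$ the support of $\nu$. Then
$$\sum_{t=1}^\infty\mathbb E\big[V^\star(s_0)-V_{q_t}(s_0)\big]\le520\,pH^2\Big(H+\frac{2\sigma^2}{\Delta_{\min}}\Big).\tag{3}$$
The average suboptimality is therefore $O(1/T)$, although neither the bias nor the noise decays.

**High-probability guarantees.** The confidence level only adds $\ln(1/\delta)$ to $p$.

**Theorem 2 (Adaptive control in high probability).** In the setting of Theorem 1, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{Reg}_T(s_0)\le\Psi_T\big(\mathcal G,\,p+\ln(1/\delta)\big).$$

**Corollary 1 (Final policy).** In the same setting, let $L=p+\ln(2|\mathcal S|/\delta)$ and
$$\mathcal E=4H\epsilon+18H\sigma\sqrt{L/T}+522\,LH^3/T.$$
With probability at least $1-\delta$, we have $\|V^\star-V_{q_{T+1}}\|_\infty\le\mathcal E$, and $q_{T+1}(k|s)=0$ whenever $\Delta(s,k)>\mathcal E$.

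In particular, $q_{T+1}$ is exactly optimal on this event if $\mathcal E$ is below the smallest positive gap. Ties between optimal experts are allowed here.

**Proposition 1 (Exact advantages).** If $\widetilde A_t=A_t$ for all $t$, then (1) satisfies $\mathrm{Reg}_T(s)\le\sqrt e\,H^2$ and $D_T(s)\le\sqrt e\,H^2/T$ for all $s$ and $T$.

**Remark 1.** An adversarial regret bound of order $\sqrt{T\ln K}$ does not by itself imply (2). Take $T\ge H^2$, one state, exact advantages, and two experts with rewards $H/\sqrt T$ and $0$. The exponential potential with the worst-case rate $\eta_t=\sqrt{\ln 2/t}/H$ keeps weight at least $1/(1+e^{\sqrt{\ln2}})>0.3$ on the worse expert. Its average suboptimality is thus at least $0.3H^2/\sqrt T$.

### 3.2 Exponential Weights and a Shorter Transient

When the error levels are known, the last term of (2) can be reduced. Start from uniform weights and set
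$$q_{t+1}(k|s)\propto q_t(k|s)\exp\big(\eta_t\widetilde A_t(s,k)\big).\tag{4}$$
A constant $\eta_t$ gives the fixed-rate exponential potential of Mignacco et al.

**Assumption 2.** The estimates satisfy the centering and bias conditions of Assumption 1, and $\mathbb E_{t-1}\max_{s,k}|\xi_t(s,k)|^4\le\sigma^4$. They need not be bounded.

**Theorem 3.** Let Assumption 2 hold. Let the steps $\eta_t>0$ be deterministic, with $\eta_tH(\epsilon+\sigma)\le1$ and $\eta_{t+1}\le(1+\frac1{16H})\eta_t$. Then (4) satisfies, for a universal constant $C$ and all $s_0,T$,
$$\frac{\sum_{t\le T}\eta_t\,\mathbb ED_t(s_0)}{\sum_{t\le T}\eta_t}\le CH\left(\epsilon+\frac{\ln K+\eta_1H+\sigma^2\sum_{t\le T}\eta_t^2}{\sum_{t\le T}\eta_t}\right).\tag{5}$$
In particular, take
$$\eta_t=\min\Big\{\bar\eta,\ \frac{\ln K}H\Big(1+\frac1{16H}\Big)^{t-1}\Big\},\qquad \frac1{\bar\eta}=H(\epsilon+\sigma)+\sigma\sqrt{\frac T{\ln K}}.$$
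Then the left side of (5) is at most a universal constant times
$$H\epsilon+H\sigma\sqrt{\frac{\ln K}T}+\frac{H^2(\epsilon+\sigma)\ln K}T+\frac{H^2}Te^{-T/(34H)}.\tag{6}$$

For $T\ge H^2\ln K$, the third term of (6) is at most the sum of the first two. The proof is in Appendix B.

### 3.3 Lower Bounds

Here a learner is any rule, possibly randomized, that chooses $q_t$ from past estimates. It may know $\mathcal S$ and all numerical parameters, but has no other access to the MDP.

**Theorem 4.** Let $\epsilon\ge0$, $0\le\sigma\le H$, $T\ge\ln K$ and
$$0<\rho\le\min\Big\{1,\ \frac\epsilon4+\frac\sigma{64}\sqrt{\frac{\ln K}T}\Big\}.$$
For every learner and every probability vector $(w_1,\dots,w_{T+1})$, there are an MDP with $K$ experts, an initial state, and estimates satisfying Assumptions 1 and 2, such that
$$\Delta_{\min}=H\rho\qquad\text{and}\qquad\sum_{t\le T+1}w_t\,\mathbb ED_t(s_0)\ge\frac{H\rho}8.$$

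The proof is in Appendix C. The theorem has three consequences.

1. Taking the largest $\rho$ shows that the first two terms of (2) and (6) are optimal, up to truncation at $H$.
2. Given $0<\Delta\le\min\{H,H\sigma/128\}$, take $\epsilon=0$, $\rho=\Delta/H$ and $T=\lfloor H^2\sigma^2\ln K/(64\Delta)^2\rfloor$. The expected regret is then at least $2^{-16}H^2\sigma^2\ln K/\Delta$, which matches the gap term of (3). Under Assumption 1 alone ($\sigma=H$), the minimax total regret is thus of exact order $H^4\ln K/\Delta$ for such gaps, whenever $\epsilon\le\Delta/(8H)$.
3. Given $0<\Delta\le\min\{H,H\epsilon/4\}$, the worst-case regret is at least $T\Delta/8$ for every $T\ge\ln K$. So the bias threshold in (3) is optimal within a factor $32$.

### 3.4 Related Work and Comparison

The table compares bounds on the average suboptimality, up to constants, for $T\ge H^2\ln K$, $\epsilon\le1$ and $\sigma\le H$.

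| Result | Bound | Tuned to the errors |
|---|---|---|
| Mignacco et al. (2025) | $H\epsilon+H^2\sqrt{\ln K/T}$ | no |
| Lan (2023, Section 4.1) | $H\epsilon+H^{3/2}(\sigma+\epsilon)\sqrt{\ln K/T}+H^2/T$ | yes |
| Theorem 1 | $H\epsilon+H\sigma\sqrt{\ln K/T}+H^3\ln K/T$ | no |
| Theorem 1, $\Delta_{\min}\ge8H\epsilon$ | $(H^2\sigma^2/\Delta_{\min}+H^3)\ln K/T$ | no |
| Theorem 3 (weighted average) | $H\epsilon+H\sigma\sqrt{\ln K/T}+e^{-T/(34H)}$ | yes |
| Theorem 4 (lower bound) | $H\epsilon+H\sigma\sqrt{\ln K/T}$ | – |

The noise conditions differ. Lan bounds the second moment of the supremum norm, Theorem 3 bounds its fourth moment, and Theorem 1 uses coordinatewise variances of bounded estimates. Ju and Lan (2024) give guarantees at every state for stochastic policy mirror descent.

Other sharp results rely on a more specific oracle. Vieillard et al. (2020) show that errors average out when the learner applies one-step Bellman updates. Barua and Khodadadian (2026) obtain near-minimax sample complexity with backward sweeps on a generative model. Our bounds count calls to an arbitrary advantage estimator.

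Deriving fast rates from a self-bounding second-order inequality follows Gaillard et al. (2014) and Koolen et al. (2016). Dann et al. (2023) and Li et al. (2026) obtain gap-adaptive policy optimization in episodic MDPs with specially designed regularizers. Farahmand (2011) studies how action gaps attenuate value errors. Proposition 1 quantifies the monotonicity of weights of Jonckheere et al. (2025) and then uses the telescoping argument of Agarwal et al. (2021). Geometrically increasing steps appear in Lan (2023) and Xiao (2022).

Our main new tools are a second-order inequality for the unmodified potential (1) (Lemmas 1 and 2), and a decoupling of the noise from the trajectory it induces (Lemmas 3 and 4).

## 4. Conclusion and Future Research

Without tuning, the polynomial potential attains the optimal dependence on bias, noise and gap, up to an additive regret of order $H^3\ln K$. We do not know whether this additive term is necessary for (1) under noise. We also leave open whether (6) is attainable without knowing $\epsilon$ and $\sigma$, and what the minimax rate is for $T<H^2\ln K$.

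---

# Supplementary material

## Appendix A. Proofs for the polynomial potential

**Preparation.** For every $W:\mathcal S\to\mathbb R$, the Bellman equation gives
$$V_q-W=\sum_{j\ge0}\gamma^jP_q^j\,(r_q+\gamma P_qW-W).\tag{7}$$
When $W$ is a value function, this is the performance difference lemma (Kakade and Langford, 2002). The Bellman equations and $Q_{q_t}\le Q^\star$ also give
$$A_t(s,k^\star(s))=(D_t-\gamma P^\star D_t)(s),\qquad A_t(s,k)\le D_t(s)-\Delta(s,k).\tag{8}$$
For functions $X,U$ on $\mathcal S$,
$$X-\gamma P^\star X\le\frac X{2H}+U\quad\Longrightarrow\quad X(s_0)\le2H\sum_s\nu(s)U(s).\tag{9}$$
Indeed, the premise reads $X\le\gamma'P^\star X+2U/(1+\gamma)$. Iterate it and use $(1+\gamma)(1-\gamma')=1/H$.

Call a random variable $Z\ge0$ *standard* if $\mathbb Ee^{Z/2}\le2$. Deterministic convex combinations of standard variables are standard. A standard variable satisfies $\mathbb EZ\le2\ln2$ and $\mathbb P(Z>2L)\le2e^{-L}$.

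Let $(Y_t)$ be adapted and let $\lambda>0$ satisfy $\lambda|Y_t|\le1$. Then there is a standard $Z$, with $\mathbb P(Z>z)\le e^{-z}$, such that for all $n$,
$$\sum_{t\le n}Y_t\le\sum_{t\le n}\mathbb E_{t-1}[Y_t+\lambda Y_t^2]+\frac Z\lambda.\tag{10}$$
To see this, note that $e^y\le1+y+y^2$ on $[-1,1]$. Hence $\exp\big(\lambda\sum_{t\le n}(Y_t-\mathbb E_{t-1}[Y_t+\lambda Y_t^2])\big)$ is a supermartingale. Let $Z$ be the logarithm of its supremum over $n\ge0$, and apply Ville's inequality.

### A.1 Analysis in a single state

Let $x_t\in[-\Gamma,\Gamma]^K$ and $R_t=\sum_{h\le t}x_h$. Let $q_t$ be given by (1), and suppose that $\langle q_t,x_t\rangle=0$ for all $t$. Put $\Phi_t=\|(R_t)_+\|_{p+1}$. Note that $p>1$ and $K^{1/(p+1)}\le\sqrt e$.

The map $R\mapsto\|R_+\|_{p+1}$ is convex. If $\Phi_t>0$, its gradient at $R_t$ is $c_tq_{t+1}$, where Hölder's inequality gives
$$0<c_t=\Phi_t^{-p}\sum_kR_t(k)_+^p\le\sqrt e.\tag{11}$$
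Convexity and centering therefore show that $\Phi_t$ is nondecreasing. If $\Phi_t=0$, then $q_1,\dots,q_t$ are uniform, so $\sum_kR_t(k)=0$ and hence $R_t=0$. In all cases,
$$\langle q_{t+1},R_t\rangle\ge0,\qquad R_t(k)<0\Rightarrow q_{t+1}(k)=0,\qquad\langle q_{t+1},x_t\rangle\ge\frac{\Phi_t-\Phi_{t-1}}{\sqrt e}\ge0.\tag{12}$$
The last inequality is convexity at $R_t$ when $\Phi_t>0$. When $\Phi_t=0$, it holds because $x_t=0$.

**Lemma 1.** Let $w_t(k)=q_t(k)+\frac1K\mathbf 1\{R_{t-1}(k)>-\Gamma\}$ and $W_T=\sum_{t\le T}\sum_kw_t(k)x_t(k)^2$. Then
$$\Phi_T\le5p\Gamma+\sqrt{6pW_T}.$$

*Proof.* We prove $\Phi_t^2\le25p^2\Gamma^2+6pW_t$ by induction. Write $\Phi=\Phi_{t-1}$. If $\Phi<2\sqrt e\,p\Gamma$, then $\Phi_t\le\Phi+\sqrt e\,\Gamma\le5p\Gamma$.

Now suppose $\Phi\ge2\sqrt e\,p\Gamma$, and put $y_k=(R_{t-1}(k)+\Gamma)_+$. In Taylor's formula for $\sum_kR(k)_+^{p+1}$, the first-order term vanishes by centering. Thus
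$$\Phi_t^{p+1}-\Phi^{p+1}\le\frac{p(p+1)}2\sum_ky_k^{p-1}x_t(k)^2.$$
We claim that $y_k^{p-1}\le2e\,\Phi^{p-1}w_t(k)$. This is clear if $y_k=0$.

- If $0<y_k\le\Phi/\sqrt e$, then $y_k^{p-1}\le\sqrt e\,\Phi^{p-1}/K$, while $w_t(k)\ge1/K$.
- If $y_k>\Phi/\sqrt e$, then $\Gamma\le y_k/(2p)$, so $R_{t-1}(k)^p\ge y_k^p(1-\frac1{2p})^p\ge y_k^p/2$. By (11),
$$y_k^{p-1}\le2\sqrt e\,R_{t-1}(k)^p/\Phi\le2e\,\Phi^{p-1}q_t(k).$$

This proves the claim. Concavity of $F\mapsto F^{2/(p+1)}$ then yields
$$\Phi_t^2-\Phi^2\le\frac2{p+1}\Phi^{1-p}\big(\Phi_t^{p+1}-\Phi^{p+1}\big)\le2ep\,(W_t-W_{t-1}),$$
and $2e\le6$. ∎

**Lemma 2.** Suppose also that $(x_t)$ is adapted and that $\mathbb E_{t-1}[x_t(k)^2+\Gamma x_t(k)]\le v_t$ for all $t,k$, where $v_t\ge0$. Then there is a standard $Z$ such that, for all $T$,
$$\max_kR_T(k)\le5\sqrt{p\textstyle\sum_{t\le T}v_t}+19p\Gamma+3\Gamma Z.$$

*Proof.* Let $Y_t(k)=x_t(k)^2+2\Gamma x_t(k)$ and $\lambda=1/(9\Gamma^2)$. Since $|Y_t(k)|\le3\Gamma|x_t(k)|$, we have $\lambda Y_t(k)^2\le x_t(k)^2$. Therefore
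$$\mathbb E_{t-1}[Y_t(k)+\lambda Y_t(k)^2]\le2v_t.$$
By Jensen's inequality, the same holds for $Y_t(0):=\sum_kq_t(k)Y_t(k)=\sum_kq_t(k)x_t(k)^2$. So (10) provides standard $Z_0,\dots,Z_K$ with
$$\sum_{t\le n}Y_t(k)\le2\sum_{t\le T}v_t+9\Gamma^2Z_k\qquad(n\le T,\ 0\le k\le K).$$

For $k\ge1$, let $\tau$ be the last $t\le T$ with $R_{t-1}(k)>-\Gamma$. It exists because $R_0=0$, and $R_\tau(k)>-2\Gamma$. The last display holds for all $n$ at once, so it applies to $n=\tau$:
$$\sum_{t\le T}\mathbf 1\{R_{t-1}(k)>-\Gamma\}\,x_t(k)^2\le\sum_{t\le\tau}Y_t(k)-2\Gamma R_\tau(k)\le2\sum_{t\le T}v_t+9\Gamma^2Z_k+4\Gamma^2.$$
With $Z=\frac12Z_0+\frac1{2K}\sum_{k\ge1}Z_k$, we obtain $W_T\le4\sum_tv_t+18\Gamma^2Z+4\Gamma^2$. Substitute this in Lemma 1, and use $\sqrt{24p}\le5\sqrt p\le 5p$ and $\sqrt{108pZ}\le9p+3Z$. ∎

### A.2 Proofs of Theorems 1 and 2

Fix $L\ge p$ and write $X=\mathrm{Reg}_T$. We verify the premise of (9) state by state. Fix $s$ and drop it from the notation. By (8),
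$$X-\gamma P^\star X=R_T(k^\star)-\sum_{t\le T}\beta_t(k^\star)-\sum_{t\le T}\xi_t(k^\star).\tag{13}$$
Let $x_t=\widetilde A_t(s,\cdot)$ and $B=\mathbb E_{t-1}x_t(k)$. As $|B|\le H$, we have $B^2+HB\le2HB_+$. So for every $\Gamma\ge H$,
$$\mathbb E_{t-1}[x_t(k)^2+\Gamma x_t(k)]\le\mathbb E_{t-1}\xi_t(k)^2+2HB_++(\Gamma-H)B.\tag{14}$$
Note also that $|\xi_t(k)|\le2H$. Below, $Z$ and $Z'$ are standard variables that depend on $s$.

*States outside $\mathcal G$.* By (8), $B\le D_t+\epsilon$. Lemma 2 thus applies with $\Gamma=H$ and $v_t=\sigma^2+2H(D_t+\epsilon)$. Using $5\sqrt{2pHa}\le a/(2H)+25pH^2$ with $a=X+\epsilon T$, we get
$$R_T(k^\star)\le5\sigma\sqrt{LT}+\frac{X+\epsilon T}{2H}+44LH^2+3HZ.$$
Inequality (10) with $1/\lambda=2H+\sigma\sqrt{T/L}$ gives
$$-\sum_t\xi_t(k^\star)\le\sigma\sqrt{LT}+\big(2H+\sigma\sqrt{T/L}\big)Z'.\tag{15}$$
The bias contributes at most $\epsilon T$. Hence (13) is at most $X/(2H)+U$, with
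$$U=\tfrac32\epsilon T+6\sigma\sqrt{LT}+44LH^2+3HZ+\big(2H+\sigma\sqrt{T/L}\big)Z'.$$

*States in $\mathcal G$.* Put $\Delta=\Delta(s)$, $\Gamma=H+2\sigma^2/\Delta$ and $\theta_t=1-q_t(k^\star)$. Averaging the inequality in (8) under $q_t$ gives $\theta_t\le D_t/\Delta$.

Both $\beta_t$ and $\xi_t$ are centered under $q_t$, because $q_t$ is $\mathcal F_{t-1}$-measurable. Any centered vector $u$ satisfies $u(k^\star)=\sum_{k\ne k^\star}q_t(k)(u(k^\star)-u(k))$. The triangle and Minkowski inequalities then give
$$|\beta_t(k^\star)|\le2\epsilon\theta_t\le\frac{D_t}{4H},\qquad\mathbb E_{t-1}\xi_t(k^\star)^2\le4\sigma^2\theta_t^2\le2(\Gamma-H)D_t.\tag{16}$$

We now bound (14).

- For $k=k^\star$, we have $B\le2D_t$, so (14) is at most $4\Gamma D_t$.
- For $k\ne k^\star$, we have $B\le D_t-\Delta/2$. Since $(\Gamma-H)\Delta/2=\sigma^2$, the variance cancels and (14) is at most $(\Gamma+H)D_t$.

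Lemma 2 therefore applies with $v_t=4\Gamma D_t$:
$$R_T(k^\star)\le10\sqrt{p\Gamma X}+19p\Gamma+3\Gamma Z\le\frac X{8H}+219LH\Gamma+3\Gamma Z.$$
By (16), and by (10) with $1/\lambda=16H\Gamma$,
$$-\sum_t\beta_t(k^\star)\le\frac X{4H},\qquad-\sum_t\xi_t(k^\star)\le\frac X{8H}+16H\Gamma Z'.$$
Hence (13) is at most $X/(2H)+U$, with $U=219LH\Gamma+3\Gamma Z+16H\Gamma Z'$.

*Conclusion.* Apply (9). Each $U(s)$ is affine in standard variables, with deterministic nonnegative coefficients. So $X(s_0)\le a+b\bar Z$, where $a,b\ge0$ are deterministic and $\bar Z$ is standard.

Replacing every standard variable by $2L$ makes $U(s)$ at most $\frac32\epsilon T+8\sigma\sqrt{LT}+54LH^2$ outside $\mathcal G$, and at most $257LH\Gamma$ in $\mathcal G$. Thus $a+2Lb\le\Psi_T(\mathcal G,L)$.

For Theorem 1, take $L=p$ and use $\mathbb E\bar Z\le2\ln2\le2p$. For Theorem 2, take $L=p+\ln(1/\delta)$ and use $\mathbb P(\bar Z>2L)\le2\delta/K^2\le\delta$. ∎

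### A.3 Proof of Corollary 1

Apply Theorem 2 at every initial state, with $\mathcal G=\emptyset$ and failure probability $\delta/(2|\mathcal S|)$. Apply (10) to every sequence $\xi_t(s,k)$ with the $\lambda$ of (15), and require $Z\le L$ each time. The total failure probability is at most $\delta/2+K|\mathcal S|e^{-L}\le\delta$. Otherwise, for all $s,k$,
$$\frac{R_T(s,k)}T\le\frac1T\sum_{t\le T}A_t(s,k)+b,\qquad\frac{\mathrm{Reg}_T(s)}T+Hb\le\mathcal E,$$
where $b=\epsilon+2\sigma\sqrt{L/T}+2HL/T$.

Use (7) with $q=q_{T+1}$ and $W=\frac1T\sum_{t\le T}V_{q_t}$. By (12),
$$(r_q+\gamma P_qW-W)(s)=\frac1T\sum_{t\le T}\langle q(\cdot|s),A_t(s,\cdot)\rangle\ge-b.$$
Hence $V_{q_{T+1}}\ge W-Hb\ge V^\star-\mathcal E$. Moreover, (8) gives $R_T(s,k)/T\le\mathcal E-\Delta(s,k)$. When this is negative, (12) gives $q_{T+1}(k|s)=0$. ∎

### A.4 Proof of Proposition 1

Use (7) with $q=q_{t+1}$ and $W=V_{q_t}$. By (12), every term of the series is nonnegative. Keeping only $j=0$ gives
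$$V_{q_{t+1}}(s)-V_{q_t}(s)\ge\big(\Phi_t(s)-\Phi_{t-1}(s)\big)/\sqrt e\ge0.$$
Summing over $t$ gives $\Phi_T(s)\le\sqrt eH$. By (13), $(I-\gamma P^\star)\mathrm{Reg}_T\le\sqrt eH$, so $\mathrm{Reg}_T\le\sqrt eH^2$. Finally, $D_t$ is nonincreasing, so $TD_T\le\mathrm{Reg}_T$. ∎

## Appendix B. Proof of Theorem 3

**Preparation.** Fix a positive probability vector $q$. For $y\in\mathbb R^K$, let $q^y(k)\propto q(k)e^{y(k)}$ and
$$\Lambda(y)=\ln\langle q,e^y\rangle-\langle q,y\rangle=\mathrm{KL}(q\|q^y),\qquad J(y)=\langle q^y-q,y\rangle=\Lambda(y)+\mathrm{KL}(q^y\|q).$$
Pinsker's inequality gives $\|q^y-q\|_1^2\le\min\{2\Lambda(y),J(y)\}$. Hoeffding's lemma gives
$$\mathrm{KL}(q^y\|q^{y+\zeta})=\ln\langle q^y,e^\zeta\rangle-\langle q^y,\zeta\rangle\le\|\zeta\|_\infty^2/2.\tag{17}$$
Consequently,
$$\Lambda(y+\zeta)=\Lambda(y)+\langle q^y-q,\zeta\rangle+\mathrm{KL}(q^y\|q^{y+\zeta})\le2\Lambda(y)+\|\zeta\|_\infty^2.\tag{18}$$

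### B.1 One perturbed update

**Lemma 3.** For all $q,y$ there is $c\in\mathbb R^K$ such that, for every $\zeta\in\mathbb R^K$,
$$\langle q^{y+\zeta}-q,y\rangle\ge\frac{\Lambda(y)}4+\frac{\|c\|_1^2}{64}+\langle c,\zeta\rangle-3200\|\zeta\|_\infty^4.$$

*Proof.* Denote the left side by $f$. Put $N=\|\zeta\|_\infty$, $u=J(y)$, $\ell=\ln(q^y/q)$ and $m=\langle q^y,|\ell|\rangle$. Coordinatewise, $q^y(-\ell)_+\le(q-q^y)_+$. Hence
$$m\le\mathrm{KL}(q^y\|q)+\|q-q^y\|_1\le u+\sqrt u.$$
Let $c^0(k)=q^y(k)(\ell(k)-\langle q^y,\ell\rangle)$, so that $\|c^0\|_1\le2m$. Choose $c=c^0$ if $u\le1$, and $c=0$ otherwise. Then $\|c\|_1^2\le16\min\{u,1\}$.

*Case $N\le1/8$.* Write $q^{y+\zeta}=q^ye^w$. Then $|w|\le2N$, and by (17), $w$ differs from $\zeta-\langle q^y,\zeta\rangle$ by at most $N^2/2$. So $e^w-1$ differs from $\zeta-\langle q^y,\zeta\rangle$ by at most $5N^2$. Since $y-\ell$ is a constant vector,
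$$f=u+\langle q^{y+\zeta}-q^y,\ell\rangle\ge u+\langle c^0,\zeta\rangle-5mN^2.$$
If $u\le1$, the claim follows from $5mN^2\le10\sqrt uN^2\le u/2+50N^4$ and $u/2\ge\Lambda(y)/4+\|c\|_1^2/64$. If $u>1$, then $m\le2u$, and $f\ge u(1-4N-10N^2)\ge u/4\ge\Lambda(y)/4$.

*Case $N>1/8$.* Let $J'=J(y+\zeta)$. Applying (18) to $y+\zeta$ and $-\zeta$ gives $J'\ge\Lambda(y+\zeta)\ge(\Lambda(y)-N^2)/2$. Therefore
$$f\ge J'-N\sqrt{J'}\ge\frac{J'-N^2}2\ge\frac{\Lambda(y)}4-\frac34N^2.$$
It remains to note that $\|c\|_1^2/64+\langle c,\zeta\rangle+\frac34N^2\le\frac14+4N+\frac34N^2\le3200N^4$. ∎

### B.2 Decoupling the noise from the trajectory

Let $\Lambda_{t,s}$ denote $\Lambda(\eta_tA_t(s,\cdot))$, computed with $q=q_t(\cdot|s)$.

**Lemma 4.** Under the conditions of Theorem 3, for all $t$ and $s$,
$$\eta_t\,\mathbb E_{t-1}[D_t(s)-D_{t+1}(s)]\ge\frac{\Lambda_{t,s}}4-7000\,(\eta_t\epsilon+\eta_t^2\sigma^2).$$

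*Proof.* Condition on $\mathcal F_{t-1}$ and drop the index from $\eta,\beta,\xi$. Put $N=\max_{x,k}|\xi(x,k)|$. Let $\mu_j$ be the law of the state after $j$ steps of $q_{t+1}$ from $s$; it is a function of $\xi$. By (7),
$$\eta(D_t-D_{t+1})(s)=\sum_{j\ge0}\gamma^j\sum_x\mu_j(x)f_x,\qquad f_x=\langle q_{t+1}(\cdot|x)-q_t(\cdot|x),\eta A_t(x,\cdot)\rangle.$$
Apply Lemma 3 at state $x$, with $y=\eta A_t(x,\cdot)$ and $\zeta=\eta(\beta+\xi)(x,\cdot)$. The resulting vector $c_x$ does not depend on $\xi$. Since $\eta\epsilon\|c_x\|_1\le\|c_x\|_1^2/128+32\eta^2\epsilon^2$,
$$f_x\ge\frac{\Lambda_{t,x}}4+h_x-32\eta^2\epsilon^2-3200\eta^4(\epsilon+N)^4,\qquad h_x=\frac{\|c_x\|_1^2}{128}+\eta\langle c_x,\xi(x,\cdot)\rangle.$$

The linear term in $h_x$ has mean zero, but it is correlated with $\mu_j$. Let $\xi'$ be an independent copy of $\xi$, with associated $N'$ and $\mu'_j$. Then $\mathbb E\mu_j'=\mathbb E\mu_j$ and $\mathbb E[\mu'_j(x)\xi(x,\cdot)]=0$. Hence
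$$\begin{aligned}\mathbb E\sum_x\mu_j(x)h_x&=\mathbb E\sum_x\Big[(\mu_j+\mu_j')(x)\frac{\|c_x\|_1^2}{256}+\eta(\mu_j-\mu_j')(x)\langle c_x,\xi(x,\cdot)\rangle\Big]\\&\ge-64\eta^2\,\mathbb E\Big[N^2\sum_x\frac{(\mu_j(x)-\mu'_j(x))^2}{\mu_j(x)+\mu'_j(x)}\Big],\end{aligned}$$
where we minimized over $\|c_x\|_1$ and set $0/0=0$.

The inner sum is at most $2\sum_x\big(\sqrt{\mu_j(x)}-\sqrt{\mu_j'(x)}\big)^2\le2\,\mathrm{KL}(\mu_j\|\mu_j')$. By data processing, the chain rule along $j$ steps, and (17), this is at most $j\eta^2(N+N')^2$. Since $\mathbb E[N^2(N+N')^2]\le4\sigma^4$,
$$\mathbb E\sum_x\mu_j(x)h_x\ge-256\,j\eta^4\sigma^4.$$

Sum over $j$, using $\sum_jj\gamma^j\le H^2$ and keeping the nonnegative $\Lambda$ terms only at $j=0$:
$$\eta\,\mathbb E(D_t-D_{t+1})(s)\ge\frac{\Lambda_{t,s}}4-32H\eta^2\epsilon^2-256H^2\eta^4\sigma^4-3200H\eta^4(\epsilon+\sigma)^4.$$
The condition $\eta H(\epsilon+\sigma)\le1$ gives $H\eta^2\epsilon^2\le\eta\epsilon$ and $H^2\eta^4\sigma^4\le\eta^2\sigma^2$. It also gives
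$$H\eta^4(\epsilon+\sigma)^4\le\eta^2(\epsilon+\sigma)^2\le2(\eta\epsilon+\eta^2\sigma^2).\tag{19}$$
The lemma follows. ∎

### B.3 End of the proof

Fix $s$. By centering, the update (4) reads
$$\ln\frac{q_{t+1}(k|s)}{q_t(k|s)}=\eta_t\widetilde A_t(s,k)-\Lambda\big(\eta_t\widetilde A_t(s,\cdot)\big).$$
Sum over $t\le T$ at $k=k^\star(s)$; the left side totals at most $\ln K$. Let $X=\sum_t\eta_t\mathbb ED_t$ and $M=\sum_t(\eta_t\epsilon+\eta_t^2\sigma^2)$. By (8), (18), (19) and then Lemma 4,
$$\begin{aligned}(X-\gamma P^\star X)(s)&\le\ln K+2\sum_t\mathbb E\Lambda_{t,s}+3M\\&\le\ln K+8\sum_t\eta_t\mathbb E(D_t-D_{t+1})(s)+56003M.\end{aligned}$$
The growth condition implies $\eta_t-\eta_{t-1}\le\eta_t/(16H)$. Summation by parts and $0\le D_t\le H$ therefore give
$$\sum_t\eta_t\mathbb E(D_t-D_{t+1})\le\eta_1H+\frac X{16H}.$$
Now (9) yields $X(s_0)\le2H(\ln K+8\eta_1H+56003M)$, which proves (5).

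For the stated schedule, $\eta_1H\le\ln K$ and $\sigma^2\sum_t\eta_t^2\le\sigma\sqrt{\ln K/T}\sum_t\eta_t$. The last $\lceil T/2\rceil$ steps and $\ln(1+\frac1{16H})\ge\frac1{17H}$ give
$$\sum_{t\le T}\eta_t\ge\frac T2\min\Big\{\bar\eta,\ \frac{\ln K}He^{(T-1)/(34H)}\Big\}.$$
Substituting these bounds in (5) proves (6). ∎

## Appendix C. Proof of Theorem 4

**The MDPs.** Let $n=\lceil48+24\log_2(T+1)\rceil$ and $\mathcal S=[n]\cup\{\bot\}$, where $\bot$ is absorbing with reward $0$. Draw $z$ uniformly from $[K]^n$. In state $s\in[n]$, expert $z_s$ earns $\rho$ and moves to a uniform state of $[n]$. Every other expert earns $0$ and moves to $\bot$.

On $[n]$ we have $V^\star(s)=\Delta(s)=H\rho$, and optimal trajectories never reach $\bot$. So $\Delta_{\min}=H\rho$ for every $s_0\in[n]$.

For weights $q$, put $\bar q=\frac1n\sum_{s\in[n]}q(z_s|s)$ and $g=\rho/(1-\gamma\bar q)\le H\rho$. The Bellman equation gives, for $s\in[n]$,
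$$V_q(s)=g\,q(z_s|s),\qquad A_q(s,k)=g\big(\mathbf 1\{k=z_s\}-q(z_s|s)\big).$$
If $\bar q\le3/4$, then $g\le4\rho$ and $\frac1n\sum_{s\in[n]}(V^\star-V_q)(s)\ge H\rho/4$.

**The estimates.** Let $m=\frac\sigma{16}\sqrt{\ln K/T}\le\sigma/4$, and write $\bar q_t,g_t$ for the quantities above at $q_t$. Define an auxiliary estimator as follows. Given $z$ and the past, draw independent $X_t(s,k)\in\{\pm\sigma/4\}$ with means $\min\{g_t,m\}\mathbf 1\{k=z_s\}$. Return $X_t(s,k)-\langle q_t(\cdot|s),X_t(s,\cdot)\rangle$ on $[n]$, and $0$ at $\bot$.

The actual estimator is the auxiliary one when $\bar q_t\le3/4$, and is exact otherwise. In the first case, $g_t\le4\rho\le\epsilon+m$, so the bias is at most $\epsilon$. The estimates are then centered and bounded by $\sigma/2$, so $|\xi_t|\le\sigma$. Both assumptions therefore hold.

Let $E$ be the event that $\bar q_t>3/4$ for some $t\le T+1$. The two estimators agree until the first such $q_t$ has been chosen, so $E$ has the same probability under both.

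**Change of measure.** Let $\mathbb P$ be the joint law of $z$, the learner's randomness and $X_1,\dots,X_T$ under the auxiliary estimator. Let $\mathbb P_0$ be the corresponding law when all means are zero.

A random sign with mean $a$ has divergence at most $a^2$ from a fair sign. The chain rule thus gives
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le nT(4m/\sigma)^2=n\ln K/16.$$
If $\sigma=0$, the divergence is zero and the final bound still holds.

Under $\mathbb P_0$, the weights are independent of $z$. Given $q_t$, the variables $q_t(z_s|s)$ are independent, lie in $[0,1]$ and have mean $1/K$. The Chernoff–Hoeffding bound and a union bound give
$$\mathbb P_0(E)\le(T+1)e^{-n\,\mathrm{kl}(3/4,1/K)}\le(T+1)K^{-n/6},$$
where $\mathrm{kl}$ is the Bernoulli divergence. For $K=2$, the last step uses $\mathrm{kl}(3/4,1/2)>0.13>\frac16\ln2$. For $K\ge3$, it uses $\mathrm{kl}(3/4,1/K)\ge\frac34\ln K-0.57\ge\frac16\ln K$.

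Data processing gives $\mathbb P(E)\ln(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2$. By the choice of $n$,
$$\mathbb P(E)\le\frac{n\ln K/16+\ln2}{n\ln K/6-\ln(T+1)}\le\frac12.$$

So with probability at least $1/2$, each of $q_1,\dots,q_{T+1}$ has suboptimality at least $H\rho/4$ on average over $[n]$. The average of $\sum_tw_t\mathbb ED_t(s_0)$ over $z$ and $s_0\in[n]$ is therefore at least $H\rho/8$, and some pair $(z,s_0)$ achieves at least this value. ∎
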